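# Clustering by a Uniform Convex Penalty: A Square-Root Barrier for Sparse Beamforming in I.I.D. Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Base station (BS) clusters and downlink beamformers are often designed together by subtracting a convex penalty from a sum utility. We determine, up to constants, how small the resulting clusters can be in a cell with $I$ single-antenna users, $Q$ BSs with $M$ antennas each, and i.i.d. Rayleigh fading. Let $\tau=\sqrt{\log(Q\sqrt M/I)}$, and assume that $\tau$ and $I/(\tau(\sqrt M+\tau)\log I)$ exceed a large constant. Fix any convex penalty that is minimized at zero and applied equally to all links of a user. With high probability, every stationary solution needs average cluster size $\Omega(I\min\{1,\tau/\sqrt M\})$ to lift a constant fraction of the users above a noise-independent SINR ceiling. Zero forcing needs only $\lceil I/M\rceil$ BSs per user. At high SNR, global solutions with the group-LASSO penalty attain the lower bound up to a constant, so this penalty is order-optimal in the class. We also give a fixed-SNR example in which single-BS clusters keep asymptotically at least half of the full-cooperation sum rate, whereas stationary solutions with bounded clusters keep a vanishing fraction.

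## I. Introduction

Joint transmission removes multiuser interference, but a user's data must be delivered to every BS that serves it. The size of this serving cluster is therefore a basic measure of cooperation overhead. Multiple antennas should make small clusters sufficient, since $s$ BSs with $M$ antennas each can place $sM-1$ nulls.

Hong, Sun, Baligh and Luo [2] proposed to find clusters and beamformers in a single stage. They subtract a group-LASSO penalty [3] from the system utility and use its weight to control the cluster size. Hong, Li and Liu [1] developed a successive convex approximation (SCA) framework that admits general convex, nonsmooth per-link penalties. Their experiments use one weight on all links and retain much of the full-cooperation throughput with small clusters. This raises two questions. How small can such clusters be? Can another convex penalty do better?

Later work has introduced iterative reweighting [4], accelerated the underlying iterations [5], [6], and applied group penalties to cell-free networks [7]. We are not aware of a lower bound on cluster size that covers all convex penalty shapes. In statistics, the group LASSO recovers a planted vector with long blocks from a number of measurements proportional to its number of nonzero entries [8]. Beamforming has no planted sparse vector, and the outcome here is different. A formula for the degrees of freedom of the group LASSO is given in [9]. The closest result in spirit is that of Celentano and Montanari [10], who prove a barrier for permutation-symmetric convex penalties under Gaussian designs. Their bound concerns the estimation error of penalized least squares. Ours concerns the support of every stationary solution of a nonconvex problem, and its dependence on the block length.

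We answer both questions for a single cell with single-antenna users and i.i.d. Rayleigh fading, in the size regime stated in the abstract. Under a uniformly weighted convex penalty, each serving BS contributes only about $1+\sqrt M/\tau$ nulls instead of $M$. The lower bound holds simultaneously for all noise levels, power budgets, penalty weights, and smooth utilities with positive derivative. It therefore applies to any algorithm that returns a stationary solution. The group LASSO matches it at high SNR.

Section II states the model, and Section III develops the lower bound. Section IV proves tightness, and Section V gives the fixed-SNR example. Most proofs are in the Appendix.

*Notations:* We write $\langle a,b\rangle=\mathrm{Re}(a^Hb)$, and take gradients and subdifferentials with respect to this inner product. The norm $\|\cdot\|$ is Euclidean, $x_+=\max\{x,0\}$, and $\iota=\sqrt{-1}$. A vector $z\in\mathbb C^{MQ}$ has blocks $z^1,\dots,z^Q\in\mathbb C^M$. The letter $g$ denotes a vector with i.i.d. $\mathcal{CN}(0,1)$ entries, independent of the channel. For a function $\Psi$ we put $\bar\Psi=\mathbb E\,\Psi(g)$. Unnumbered constants $c,C>0$ may change from line to line.

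## II. System Model and Problem Formulation

### A. Problem Description

A cell has $Q$ BSs with $M$ antennas each, and $I\ge3$ single-antenna users. User $i$ has channel $h_i\in\mathbb C^{MQ}$ and beamformer $v_i\in\mathbb C^{MQ}$. Let $H=[h_1,\dots,h_I]$ and

$$
\mathrm{SINR}_i=\frac{|h_i^Hv_i|^2}{\sigma^2+\sum_{j\ne i}|h_i^Hv_j|^2},\qquad R_i=\log(1+\mathrm{SINR}_i).
$$

The cluster of user $i$ is $S_i=\{q:v_i^q\ne0\}$, and the average cluster size is $\bar s=\frac1I\sum_i|S_i|$. We study the following instance of the problem in [1]:

$$
\max_{v_1,\dots,v_I}\ \sum_i f_i(R_i)-\sum_{i,q}\gamma_i^q\varphi_i(v_i^q)\qquad\text{s.t.}\quad\sum_i\|v_i^q\|^2\le P_q\quad\forall q.\tag{P}
$$

A feasible point is *stationary* if no feasible direction has a positive directional derivative.

**Assumption A.**

- **A-1)** The entries of $H$ are i.i.d. $\mathcal{CN}(0,1)$.
- **A-2)** Each $\varphi_i:\mathbb C^M\to[0,\infty)$ is convex, vanishes at $0$, and is fixed before $H$ is drawn.
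- **A-3)** The weights are nonnegative, and $\max_q\gamma_i^q\le(1+\varepsilon)\min_q\gamma_i^q$ for each $i$, where $\varepsilon\in[0,1/2]$ is fixed.
- **A-4)** Each $f_i$ is continuously differentiable with $f_i'>0$. Also $\sigma^2>0$ and $P_q>0$.

The weights, utilities, noise level and budgets may all depend on $H$. Some condition like A-3) is necessary: zero weights on chosen links and very large weights elsewhere can impose any clustering in advance.

The results are expressed through

$$
\tau=\sqrt{\log\frac{Q\sqrt M}{I}},\qquad\rho=\sqrt M+\tau,\qquad\eta=\frac1{\rho\tau}+\varepsilon,\qquad s_\varepsilon=\frac{I}{\rho^2\eta}.
$$

For uniform weights, $s_0=I\tau/\rho$ is within a factor two of $I\min\{1,\tau/\sqrt M\}$. We work in the regime

$$
\tau\ge C_0,\qquad I\ge C_0\,\rho\tau\log I,\tag{1}
$$

where $C_0$ is a large constant. In particular, $MQ>I$ and $\eta I\ge C_0\log I$.

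### B. Applications

*1) Uniform group LASSO.* The choice $\varphi_i=\|\cdot\|$, $\gamma_i^q=\lambda$ is the one used in the experiments of [1]. It has $\varepsilon=0$.

*2) Other penalty shapes.* Assumption A-2) covers every norm on $\mathbb C^M$, the sparse group LASSO and the group elastic net. Neither homogeneity nor phase invariance is required.

*3) Channel-aware weights.* Let $\gamma_i^q=\lambda_i/\|h_i^q\|$ and $M\ge C\log(IQ)$. By Gaussian concentration, A-3) holds with high probability for $\varepsilon=O(\sqrt{\log(IQ)/M})$. This gives $s_\varepsilon=\Omega(I/\sqrt{M\log(IQ)})$.

The benchmark in all three cases is zero forcing (ZF). Almost surely, any $\lceil I/M\rceil$ BSs can serve a user without interfering with the others. All SINRs then grow like $1/\sigma^2$.

## III. A Lower Bound for Convex Penalties

The argument has three steps. First, inactive links confine the gradient of the utility to a convex set. Second, if most links are inactive, this set must be large. Third, stationarity forces the beamformer to nearly separate the user's channel from that set. The separating directions form a cone that is too narrow to contain a beam with many nulls.

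### A. The Geometry of Stationary Solutions

Fix a user $i$. The set $\mathcal B=\partial\varphi_i(0)$ is compact, convex and contains $0$. Define

$$
\nu(v)=\sum_q\max_{b\in\mathcal B}\langle b,v^q\rangle\ \ge0.
$$

The *angle* of a unit vector $y\in\mathbb C^I$ is $\arccos|y_i|$.

**Lemma 1.** *At a stationary solution with $h_i^Hv_i\ne0$, there are $t\ge0$ and a unit vector $y$ of angle $\theta<\pi/2$ such that*

$$
(Hy)^q\in t\mathcal B\quad\text{for all }q\notin S_i,\tag{2}
$$

$$
t\,\nu(v_i)\le(1+\varepsilon)\cos\theta\,|h_i^Hv_i|.\tag{3}
$$

*If $\varphi_i=\|\cdot\|$, $\varepsilon=0$ and no power constraint is active, then also $\|(Hy)^q\|=t$ for all $q\in S_i$.*

The vector $y$ depends on $H$ in an unknown way, so we need concentration that is uniform in $y$.

**Lemma 2.** *Let $A\in\mathbb C^{m\times n}$ have i.i.d. $\mathcal{CN}(0,1)$ entries, and let $\Psi:\mathbb C^m\to\mathbb R$ be 1-Lipschitz. For an index $i$ and $\vartheta>0$, put $T=\{y:\|y\|=1,\ \sum_{j\ne i}|y_j|^2\le\vartheta^2\}$. Then, for an absolute constant $C$,*

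$$
\mathbb E\sup_{y\in T}|\Psi(Ay)-\bar\Psi|\le C(\vartheta\sqrt n+1).
$$

The supremum is a 1-Lipschitz function of $A$. Gaussian concentration therefore gives an absolute constant $C_1$ with the following property. If $\alpha^2I\ge1$, then with probability at least $1-e^{-\alpha^2I}$,

$$
|\Psi(Hy)-\bar\Psi|\le C_1\alpha\sqrt I\quad\text{for all unit }y\text{ of angle at most }2\alpha.\tag{4}
$$

Now fix an integer $1\le s\le Q$, and consider the $Q$ distances $\mathrm{dist}(z^q,t\mathcal B)$. Let $D_t(z)$ be the Euclidean norm of the $s$ largest distances, and $F_t(z)$ that of the remaining ones. Both functions are 1-Lipschitz in $z$ and nonincreasing in $t$.

For $\delta\in(0,1]$ put $\xi=\delta/24$. A vector $v\ne0$ is called *$\delta$-leaky* for user $i$ if

$$
|h_j^Hv|>\xi\|v\|\quad\text{for all but at most }\delta I/4\text{ users }j\ne i.
$$

The next lemma is the key step.

**Lemma 3.** *There are $c,C>0$ depending only on $\delta$ for which the following holds. Let $t\ge0$, $\zeta\in[0,2]$ and $\alpha\in(0,\pi/2]$ satisfy $\alpha^2I\ge C$ and*

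$$
\bar D_t+\zeta\bar D_0\le\tfrac14\xi^2\alpha\sqrt I.\tag{5}
$$

*With probability at least $1-2e^{-c\alpha^2I}$, every $v\ne0$ that has at most $s$ nonzero blocks and satisfies*

$$
t\,\nu(v)\le(\cos\alpha+\zeta)\,|h_i^Hv|\tag{6}
$$

*is $\delta$-leaky.*

Conditions (2) and (4) control $\bar F_t$, whereas Lemma 3 requires a bound on $\bar D_t$. Gaussian isoperimetry connects the two, whatever the shape of $\mathcal B$.

**Lemma 4.** *There is an absolute constant $p_0>0$ such that, if $L\ge2$ is an integer and $p=Ls/Q\le p_0$, then for all $t\ge0$,*

$$
\bar D_t\le\frac{2\bar F_t}{\sqrt{L-1}}+\sqrt{\frac{Ls}{\log(1/p)}}.
$$

Lemmas 1–4 are proved in Appendices B–E.

**Remark 1.** Lemma 2 is a complex counterpart, for spherical caps, of a uniform concentration theorem of Schechtman [11]. Its proof uses the Maurey–Pisier argument [12]. The second half of the proof of Lemma 3 is the small-ball method of [13]. The first half bounds a Gaussian width by rotating the channel toward an independent copy. Informally, that width is of order $\alpha\rho\sqrt s+\sqrt s/(\alpha\tau)$, which equals $2\sqrt{s\rho/\tau}$ at $\alpha^2=1/(\rho\tau)$. A similar fourth root of the dimension appears in Ball's bound on the Gaussian perimeter of convex sets [14]. □

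### B. The Cluster-Size Bound

The lemmas first give a statement about a single beam.

**Proposition 1.** *For every $\delta\in(0,1]$ there are $c_1,C_0>0$ such that, under Assumption A and (1), the following holds for each user $i$ with probability at least $1-I^{-3}$. At every stationary solution with $h_i^Hv_i\ne0$ and $|S_i|\le c_1s_\varepsilon$, the beam $v_i$ is $\delta$-leaky. The event does not depend on the weights, utilities, noise level or budgets.*

Adding up the leakage over the users yields the main result. Both proofs are in Appendix F.

**Theorem 1.** *For every $\delta\in(0,1)$ there are $c,C,C_0>0$, depending only on $\delta$, with the following property. Suppose that Assumption A and (1) hold. With probability at least $1-1/I$, simultaneously for all admissible weights, utilities, noise levels and budgets, every stationary solution of (P) with*

$$
\bar s\le c\,s_\varepsilon=\frac{cI}{\rho/\tau+\varepsilon\rho^2}
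$$

*satisfies*

$$
\mathrm{SINR}_i\le C\left(1+\frac{\rho^2\bar s}{I}\right)\quad\text{for all but at most }\delta I\text{ users}.\tag{7}
$$

**Remark 2.** The ceiling (7) is $O(\rho\tau)$ and does not involve $\sigma^2$. Such solutions therefore have multiplexing gain at most $\delta I$, while ZF has multiplexing gain $I$. For $\varepsilon=0$ and $I\ge M$, exceeding $\delta I$ requires clusters larger than those of ZF by a factor of order $\min\{M,\tau\sqrt M\}$. This factor increases with the number of candidate BSs until it reaches order $M$. □

## IV. Tightness for the Group-LASSO Penalty

The penalty used in the experiments of [1] attains the threshold $s_0$. The proof is in Appendix G.

**Theorem 2.** *There are absolute constants $c,C,C_0>0$ with the following property. Suppose that Assumption A and (1) hold with $\varphi_i=\|\cdot\|$ and $\varepsilon=0$. With probability at least $1-1/I$, both statements below are true.*

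*(a) At every stationary solution with no active power constraint, each user with $h_i^Hv_i\ne0$ whose beam is not 1-leaky satisfies*

$$
c\,s_0\le|S_i|\le C\,s_0.\tag{8}
$$

*(b) Let $f_i(R)=R$ and $\gamma_i^q=\lambda>2\sqrt{I/\min_qP_q}$. There are $a,\sigma_0>0$, depending on $H$, $\lambda$ and the budgets, such that for $\sigma<\sigma_0$ every global maximizer satisfies (8) and $\mathrm{SINR}_i\ge a/\sigma^2$ for all users.*

**Remark 3.** Once the power constraints are slack, part (a) shows that $\lambda$ changes the cluster size of an interference-suppressing beam by at most a constant factor. A further reduction requires the beam to leak or the user to receive zero rate. Part (b) shows that good solutions exist at the threshold. It does not assert that a particular algorithm finds them. □

## V. A Fixed-SNR Example

The loss is not confined to vanishing noise.

**Corollary 1.** *Let $I=Q=n$ and $M=2n$, with $P_q=P$ and $\sigma^2$ fixed. Let Assumption A hold with $\varepsilon=0$, and fix $\delta\in(0,1)$. With probability tending to one as $n\to\infty$:*

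1. *No feasible design has sum rate above $(2+\delta)n\log n$.*
2. *Some design with one BS per user has sum rate at least $(1-\delta)n\log n$.*
3. *Every stationary solution of (P) with $\bar s\le\sqrt n$ has sum rate at most $n\log(1+\bar s)+\delta n\log n$.*

*Proof.* With probability tending to one, $\|h_i\|^2\le3n^2$ for all $i$. Since $\sum_i\|v_i\|^2\le nP$, concavity bounds the sum rate by $n\log(1+3n^2P/\sigma^2)$. This proves 1). Also, each individual rate is at most $3\log n+O(1)$.

For 2), let BS $i$ serve user $i$ by ZF at full power. The channel gain is the squared norm of a standard Gaussian vector in $2n-(n-1)=n+1$ complex dimensions. With probability tending to one, all $n$ gains exceed $n/2$.

For 3), we have $\tau^2=\frac12\log(2n)$, $\rho^2\sim2n$ and $s_0\sim\frac12\sqrt{n\log n}$. Hence, for large $n$, Theorem 1 applies with $\delta/4$ in place of $\delta$. All but $\delta n/4$ users have rate at most $\log(1+\bar s)+O(1)$. The remaining users contribute at most $(3\delta/4+o(1))n\log n$. ∎

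Thus single-BS clusters keep asymptotically at least half of the optimal sum rate. Stationary solutions with $\bar s=n^{o(1)}$ keep a vanishing fraction.

## VI. Conclusion

In i.i.d. Rayleigh fading and in the regime (1), a uniformly weighted convex penalty needs clusters of order $I\min\{1,\tau/\sqrt M\}$ to obtain a constant fraction of the multiplexing gain. The group LASSO attains this order. Neither a different convex shape nor a better solver for (P) can therefore close the gap to ZF.

The bound does not cover strongly unequal weights, such as those produced by reweighting [4], nonconvex penalties, or a second stage that reoptimizes the beams without the penalty. It also assumes equal large-scale gains, unlike the experiments of [1]. The corresponding threshold under path loss and shadowing is not determined here.

## Appendix

### A. Standard Gaussian Facts

The probabilistic inequalities used below can be found in [15]. If $\Psi$ is 1-Lipschitz and $u\ge0$, then

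$$
\Pr\{\Psi(g)\ge\bar\Psi+u\}\le e^{-u^2},\qquad\mathrm{Var}\,\Psi(g)\le\tfrac12.\tag{9}
$$

Suppose that $\Pr\{\Psi(g)>a\}\le p<1/2$, and let $b$ be the upper $p$-quantile of $\mathcal N(0,1)$. Gaussian isoperimetry gives

$$
\Pr\{\Psi(g)>a+u\}\le\Pr\{\mathcal N(0,1)>b+\sqrt2u\}\le p\,e^{-\sqrt2bu}.
$$

We have $b^2\ge\log(1/p)$ when $p$ is at most an absolute constant $p_0$. Integrating against $2u\,du$ then gives

$$
\mathbb E(\Psi(g)-a)_+^2\le p/\log(1/p).\tag{10}
$$

Define the 1-Lipschitz function $G_t(z)=\big(\sum_q(\|z^q\|-t)_+^2\big)^{1/2}$. By (9), $\Pr\{\|g^q\|>3\rho+u\}\le e^{-4\rho^2-u^2}$. Moreover $Q\le Ie^{\rho^2}$. These facts and the triangle inequality give

$$
\bar G_{3\rho}\le e^{-\rho^2}\sqrt I,\qquad D_0(z)\le3\rho\sqrt s+G_{3\rho}(z).\tag{11}
$$

Finally, if events indexed by a real parameter are nested, the probability of their union is the supremum of their probabilities.

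### B. Proof of Lemma 1

Put $Z_j=\sigma^2+\sum_l|h_j^Hv_l|^2$ and $Y_j=Z_j-|h_j^Hv_j|^2$, so that $R_j=\log Z_j-\log Y_j$. The gradient of $\sum_jf_j(R_j)$ with respect to $v_i$ is $Hx$, where

$$
x_i=\frac{2f_i'(R_i)}{Z_i}h_i^Hv_i\ne0,\qquad x_j=-2f_j'(R_j)\Big(\frac1{Y_j}-\frac1{Z_j}\Big)h_j^Hv_i\quad(j\ne i).
$$

The terms $j\ne i$ contribute nonpositively to $\langle Hx,v_i\rangle$.

A stationary point maximizes the concave problem obtained by linearizing the utility at that point. Slater's condition holds at zero. Hence

$$
(Hx)^q=\gamma_i^qb^q+2\mu_qv_i^q,\qquad b^q\in\partial\varphi_i(v_i^q),\quad\mu_q\ge0,\tag{12}
$$

with $\mu_q=0$ for inactive constraints. Convexity and $\varphi_i(0)=0$ give

$$
\langle b^q,v_i^q\rangle\ge\varphi_i(v_i^q)\ge\max_{b\in\mathcal B}\langle b,v_i^q\rangle.
$$

Therefore

$$
(\min_q\gamma_i^q)\,\nu(v_i)\le\langle Hx,v_i\rangle\le|x_i|\,|h_i^Hv_i|.\tag{13}
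$$

Take $y=x/\|x\|$ and $t=\max_q\gamma_i^q/\|x\|$. Then (12) gives (2), because $\mathcal B$ is convex and contains $0$. Inequality (13) gives (3). The last claim follows from (12), since subgradients of the Euclidean norm have length one away from zero. ∎

### C. Proof of Lemma 2

By mollification we may assume that $\Psi$ is smooth. Append an independent Gaussian column to $A$, and regard $T$ as a subset of $\mathbb C^{n+1}$. Let $e$ be the new coordinate vector.

Call a path $\chi$ on the unit sphere *horizontal* if $\chi^H\chi'=0$. Along a unit-speed horizontal path, $A\chi'$ is standard Gaussian and independent of $A\chi$ at each time. For such a path of length $\ell$, the increment of $\Psi(A\chi)$ is

$$
\Delta=\int_0^\ell\langle\nabla\Psi(A\chi),A\chi'\rangle\,du.
$$

Jensen's inequality gives $\mathbb Ee^{\beta\Delta}\le e^{\beta^2\ell^2/4}$ for all real $\beta$. Thus $\Psi(Ay)$ has subgaussian increments for the metric $d$ defined as the infimum of the lengths of horizontal paths.

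We next bound $d$. If $y^Hy'$ is real and nonnegative, the great-circle arc is horizontal, so $d(y,y')\le\arccos(y^Hy')$. For $0<|\phi|\le\pi$, put $a=\sqrt{|\phi|/2}<\pi/2$. The path

$$
\chi(u)=\cos a\;e^{\iota\phi u}\,y+\sin a\;e^{-\iota\phi u\cot^2a}\,e,\qquad0\le u\le1,
$$

is horizontal and has length $|\phi|\cot a$. Horizontal arcs of length $a$ join its endpoints to $y$ and $e^{\iota\phi}y$. Hence

$$
d(y,e^{\iota\phi}y)\le2a+|\phi|/a\le3\sqrt{|\phi|}.
$$

For $y,y'\in T$, write $\kappa=y^Hy'=|\kappa|e^{\iota\phi}$ with $|\phi|\le\pi$. Since $|\phi|\le\pi|1-\kappa|$, we obtain

$$
d(y,y')\le3\sqrt{|\phi|}+\arccos|\kappa|\le C|1-y^Hy'|^{1/2}.\tag{14}
$$

Every point of $T$ is a phase multiple of a point of $T^\circ=\{y\in T:y_i\ge0\}$. The set $T^\circ$ lies within Euclidean distance $\sqrt2\vartheta$ of the $i$th coordinate vector. For $y,y'\in T^\circ$,

$$
\mathrm{Re}(1-y^Hy')=\tfrac12\|y-y'\|^2,\qquad|\mathrm{Im}\,y^Hy'|\le\vartheta\|y-y'\|.
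$$

By (14), $d(y,y')\le C\sqrt{\vartheta\|y-y'\|}$ on $T^\circ$.

Cover $T^\circ$ by Euclidean balls in $\mathbb R^{2n}$, and cover the phases using (14). Since $d$ is phase invariant, the logarithm of the covering number of $(T,d)$ at radius $u$ is at most

$$
4n\,\big(\log(C\vartheta/u)\big)_++2\,\big(\log(C/u)\big)_+.
$$

Dudley's entropy integral is therefore at most $C(\vartheta\sqrt n+1)$. At any fixed point of $T$, (9) gives $\mathbb E|\Psi(Ay)-\bar\Psi|\le1$. This proves the lemma. ∎

### D. Proof of Lemma 3

Write $h=h_i$. Let $U(h)$ be the set of unit vectors that have at most $s$ nonzero blocks and satisfy (6). There is nothing to show when $U(h)$ is empty.

*Step 1: the Gaussian width of $U(h)$.* Let $v\in U(h)$. Projecting each block of any $z$ onto $t\mathcal B$ and applying Cauchy–Schwarz gives

$$
\langle z,v\rangle\le t\nu(v)+D_t(z).
$$

Similarly, $|h^Hv|\le D_0(h)$. Choose $|\omega|=1$ with $\langle\omega h,v\rangle=|h^Hv|$, and take $z=\omega h\cos\alpha+g\sin\alpha$. By (6), the terms containing $\cos\alpha\,|h^Hv|$ cancel, leaving

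$$
\sin\alpha\,\langle g,v\rangle\le\zeta D_0(h)+D_t(z).
$$

Consequently $w(h):=\mathbb E_g\sup_{v\in U(h)}\langle g,v\rangle$ is at most $\Lambda(h)/\sin\alpha$, where

$$
\Lambda(h)=\zeta D_0(h)+\mathbb E_g\sup_{|\omega|=1}D_t(\omega h\cos\alpha+g\sin\alpha).
$$

Lemma 2 with $A=[h,g]$ and $\vartheta=1$ gives $\mathbb E\Lambda(h)\le\zeta\bar D_0+\bar D_t+C$. By (5), this is at most $\frac38\xi^2\alpha\sqrt I$ when $\alpha^2I$ is large enough.

The function $\Lambda$ is 3-Lipschitz. By (9), $\Lambda(h)\le\frac12\xi^2\alpha\sqrt I$ with probability at least $1-e^{-c\alpha^2I}$. Since $\sin\alpha\ge\alpha/2$, on this event $w(h)\le\xi^2\sqrt I$.

*Step 2: leakage.* Condition on such an $h$. The other channels remain independent standard Gaussian vectors. Put

$$
\psi(x)=\min\{1,(2-|x|/\xi)_+\},\qquad W=\sup_{v\in U(h)}\sum_{j\ne i}\psi(\langle h_j,v\rangle).
$$

For a unit vector $v$, the density of $\langle h_j,v\rangle$ is at most $1/\sqrt\pi$. Thus each summand has mean at most $3\xi$. Since $\psi$ is $1/\xi$-Lipschitz, symmetrization and contraction give

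$$
\mathbb EW\le3\xi I+\frac2\xi\sqrt I\,w(h)\le5\xi I.
$$

By the bounded differences inequality, $W\le6\xi I=\delta I/4$ with probability at least $1-e^{-2\xi^2I}$. Each $j$ with $|h_j^Hv|\le\xi$ contributes one to the sum. Hence every $v\in U(h)$ is $\delta$-leaky, and the claim follows by scaling. ∎

### E. Proof of Lemma 4

Let $X_q=\mathrm{dist}(g^q,t\mathcal B)$. Choose $a\ge0$ with $\Pr\{X_q>a\}\le p\le\Pr\{X_q\ge a\}$.

A binomial variable with integer mean has that mean as a median. Thus, with probability at least $1/2$, at least $Ls$ of the $X_q$ are at least $a$. It follows that

$$
\bar F_t\ge\tfrac12a\sqrt{(L-1)s}.
$$

On the other hand, $D_t(g)\le a\sqrt s+\big(\sum_q(X_q-a)_+^2\big)^{1/2}$. By (10),

$$
\bar D_t\le a\sqrt s+\sqrt{Qp/\log(1/p)}.
$$

Eliminating $a$ proves the lemma. ∎

### F. Proofs of Proposition 1 and Theorem 1

*Proposition 1.* Choose an integer $L$ with $2C_1/\sqrt{L-1}\le\xi^2/12$. Next choose $c_1\le1/L$ so that $\sqrt{2Lc_1}+6\sqrt{c_1}\le\xi^2/12$. Finally take $C_0$ large. In particular, $\eta\le1$ and $2e^{-\rho^2}\le\xi^2/12$.

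Put $s=\lfloor c_1s_\varepsilon\rfloor$. The claim is vacuous if $s=0$, so assume $s\ge1$. We have

$$
p=Ls/Q\le s_0/Q\le\tau e^{-\tau^2}\le e^{-\tau^2/2}\le p_0.
$$

Let $\alpha_k=2^k\sqrt\eta$ for those $k\ge0$ with $\alpha_k\le\pi/2$, and let

$$
\mathcal T_k=\{t\ge0:\bar F_t\le C_1\alpha_k\sqrt I\}.
$$

For each $k$ we exclude two events.

The first is that $F_t(Hy)=0$ for some $t\notin\mathcal T_k$ and some unit $y$ of angle at most $2\alpha_k$. For fixed $t$, its probability is at most $e^{-\alpha_k^2I}$ by (4). These events increase with $t$, so the same bound holds for their union.

The second is that the conclusion of Lemma 3 fails for some $t\in\mathcal T_k$, with $\alpha=\alpha_k$ and $\zeta=2\eta$. For $t\in\mathcal T_k$, Lemma 4 and $1/(\rho\tau)\le\eta$ give

$$
\bar D_t\le\frac{\xi^2}{12}\alpha_k\sqrt I+\sqrt{\frac{2Lc_1I}{\rho^2\tau^2\eta}}\le\Big(\frac{\xi^2}{12}+\sqrt{2Lc_1}\Big)\alpha_k\sqrt I.
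$$

By (11),

$$
2\eta\bar D_0\le\big(6\sqrt{c_1}+2e^{-\rho^2}\big)\alpha_k\sqrt I.
$$

So (5) holds. Because $\nu\ge0$, the failure events decrease with $t$. Their union therefore has probability at most $2e^{-c\alpha_k^2I}$.

By (1), the excluded events have total probability at most $\sum_k3e^{-c4^k\eta I}\le I^{-3}$. None of them involves the weights, utilities, noise level or budgets.

Now take a stationary solution with $h_i^Hv_i\ne0$ and $|S_i|\le s$, and obtain $t,y,\theta$ from Lemma 1. Select $k$ by the rule

$$
k=0\ \text{ if }\theta<\alpha_0,\qquad\alpha_k\le\theta<2\alpha_k\ \text{ otherwise}.\tag{15}
$$

By (2), $F_t(Hy)=0$, so $t\in\mathcal T_k$. In both cases of (15), $\cos\theta\le\cos\alpha_k+\eta/2$. Hence $(1+\varepsilon)\cos\theta\le\cos\alpha_k+2\eta$, and (3) implies (6). Thus $v_i$ is $\delta$-leaky. ∎

*Theorem 1.* By Proposition 1, (9) and (11), the following holds with probability at least $1-1/I$. For every $i$, the conclusion of Proposition 1 is valid and $G_{3\rho}(h_i)\le\sqrt I$. On this event,

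$$
|h_i^Hv_i|^2\le\big(3\rho\sqrt{|S_i|}+\sqrt I\big)^2\|v_i\|^2\le(18\rho^2|S_i|+2I)\|v_i\|^2.\tag{16}
$$

Set $c=\delta c_1/2$, and let $\bar s\le cs_\varepsilon$. At most $\delta I/2$ users have $|S_i|>2\bar s/\delta$. Among the other users, let $\mathcal G$ be the set of those whose SINR exceeds

$$
\Gamma=\frac{5\,(36\rho^2\bar s/\delta+2I)}{\xi^2\delta I}.
$$

Suppose that $|\mathcal G|>\delta I/2$, and put $E=\sum_{i\in\mathcal G}\|v_i\|^2$. Every beam $v_i$ with $i\in\mathcal G$ is $\delta$-leaky. It therefore delivers power at least $\xi^2\|v_i\|^2$ to at least $|\mathcal G|-1-\delta I/4\ge\delta I/5$ other members of $\mathcal G$.

The total interference received in $\mathcal G$ is thus at least $\xi^2\delta IE/5$. By (16), the total useful power received in $\mathcal G$ is at most $(36\rho^2\bar s/\delta+2I)E$. The ratio of useful power to interference is at most $\Gamma$, which contradicts the definition of $\mathcal G$. Hence $|\mathcal G|\le\delta I/2$, and (7) follows. ∎

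### G. Proof of Theorem 2

*Part (a).* The lower bound is Proposition 1 with $\delta=1$. For the upper bound, fix $i$ and let $\xi=1/24$. Here $\mathcal B$ is the unit ball, and $G_t$ equals $D_t$ with $s=Q$. Keep the angles $\alpha_k$ of Appendix F, and note that $\alpha_0\sqrt I=\sqrt{s_0}/\tau$.

Let $X=\|g^1\|$, $b=\xi^4/32$ and $p=bs_0/Q$. Define $r$ by $\Pr\{X>r\}=p$. Since $p=b(\tau\sqrt M/\rho)e^{-\tau^2}$, for large $C_0$ we have

$$
\tau^2/2\le\log(1/p)\le2\tau^2.
$$

The inequality $\Pr\{X>r\}\ge e^{-r^2}$ gives $r\ge\tau/\sqrt2$. From (9) and $\mathbb EX^2=M$ we get $\sqrt M-2\le r\le\sqrt M+\sqrt2\tau$. In particular, $r\ge\rho/4$.

Take a stationary solution at which user $i$ satisfies the hypotheses of (a). Obtain $t,y,\theta$ from Lemma 1 and $k$ from (15). The events invoked below do not depend on this solution.

*Step 1: an upper bound on $t$.* By (10),

$$
\bar G_r\le\sqrt{2bs_0}/\tau=\tfrac14\xi^2\alpha_0\sqrt I.
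$$

Apply Lemma 3 with $s=Q$, threshold $r$, $\alpha=\alpha_0$ and $\zeta=0$. Since $v_i$ is not 1-leaky, $r\nu(v_i)>\cos\alpha_0\,|h_i^Hv_i|$. With (3), this gives $t\cos\alpha_0\le r\cos\theta$. If $k\ge1$, then

$$
r-t\ge r(\cos\alpha_0-\cos\alpha_k)\ge\frac\rho4\cdot\frac{\alpha_k^2-\alpha_0^2}{\pi}\ge\frac{4^k}{20\tau}.\tag{17}
$$

*Step 2: a lower bound on $t$.* Lemma 1 gives $G_t(Hy)=0$. Exclude the first family of events in Appendix F, with $G_t$ in place of $F_t$. Then $\bar G_t\le C_1\alpha_k\sqrt I$. The variance bound in (9) gives

$$
\bar G_t\ge\big(\mathbb EG_t(g)^2\big)^{1/2}-1\ge\sqrt{bs_0}\,(r-t)_+-1.
$$

Hence $r-t\le C_22^k/\tau$ for an absolute constant $C_2\ge1$. Comparing with (17) yields $2^k\le20C_2$, which also holds when $k=0$. Therefore

$$
\theta\le40C_2\alpha_0,\qquad t\ge r-20C_2^2/\tau.
$$

*Step 3: counting active links.* Let $B=20C_2^2+1$ and $t'=r-B/\tau$. For large $C_0$, we have $B/\tau\le1$ and $t'>0$. Each $q\in S_i$ has $\|(Hy)^q\|=t\ge t'+1/\tau$. Applying (4) to $G_{t'}$ with $\alpha=20C_2\alpha_0$ gives

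$$
\frac{\sqrt{|S_i|}}{\tau}\le G_{t'}(Hy)\le\bar G_{t'}+20C_1C_2\frac{\sqrt{s_0}}\tau.\tag{18}
$$

The density of $X$ is proportional to $x^{2M-1}e^{-x^2}$. Its logarithmic derivative is at least $-4\big(x-\sqrt{M-1/2}\big)_+$, hence at least $-8\tau$ on $(0,r+1]$. Comparing the intervals $[t',r]$ and $[r,r+B/\tau]$ gives

$$
\Pr\{X>t'\}\le(1+e^{8B})p.
$$

Also $(X-t')_+\le(B/\tau)\mathbf 1_{\{X>t'\}}+(X-r)_+$. By (10),

$$
\bar G_{t'}\le\big(B\sqrt{1+e^{8B}}+\sqrt2\big)\frac{\sqrt{bs_0}}\tau.
$$

Substituting into (18) proves $|S_i|\le Cs_0$.

For large $C_0$, the events excluded for user $i$, including that of Proposition 1, have total probability at most $I^{-2}$. A union bound over the users proves (a).

*Part (b).* Almost surely $H$ has full column rank. Fix such an $H$ in the event of (a), and let $\sigma\to0$. Constants in this part may depend on $H$, $\lambda$ and the budgets.

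A fixed feasible ZF design has objective value at least $I\log(1/\sigma^2)-O(1)$. Every feasible design has $R_j\le\log(1/\sigma^2)+O(1)$ for each $j$, and the penalty is nonnegative. Hence every global maximizer has $R_j\ge\log(1/\sigma^2)-O(1)$ for all $j$. For small $\sigma$, this gives $\mathrm{SINR}_j\ge a/\sigma^2$ for some $a>0$.

Each useful power is then at least $a$, so each $\|v_i\|$ is bounded away from zero. The useful powers are bounded above, so all interference powers are $O(\sigma^2)$. Thus no beam is 1-leaky when $\sigma$ is small.

Finally, a global maximizer is stationary, and (13) gives

$$
\lambda\sum_q\|v_i^q\|\le\frac{2|h_i^Hv_i|^2}{Z_i}\le2.
$$

Therefore $\sum_i\|v_i^q\|^2\le4I/\lambda^2<P_q$ for every $q$. No power constraint is active, and part (a) applies to every user. ∎

## References

[1] M. Hong, Q. Li, and Y.-F. Liu, "Decomposition by successive convex approximation: A unifying approach for linear transceiver design in heterogeneous networks," arXiv:1210.1507.

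[2] M. Hong, R. Sun, H. Baligh, and Z.-Q. Luo, "Joint base station clustering and beamformer design for partial coordinated transmission in heterogeneous networks," *IEEE J. Sel. Areas Commun.*, 2013.

[3] M. Yuan and Y. Lin, "Model selection and estimation in regression with grouped variables," *J. Roy. Statist. Soc. B*, 2006.

[4] B. Dai and W. Yu, "Sparse beamforming and user-centric clustering for downlink cloud radio access network," *IEEE Access*, 2014.

[5] K. Shen, Z. Zhao, Y. Chen, Z. Zhang, and H. V. Cheng, "Accelerating quadratic transform and WMMSE," *IEEE J. Sel. Areas Commun.*, 2024.

[6] J. Zhu, T.-H. Chang, and K. Shen, "Spectral-NFP: Certified low-rank curvature majorization for accelerating WMMSE," arXiv:2609.27369.

[7] Z. Wang, S. Chen, and E. Björnson, "Sparse activation for sustainable cell-free massive MIMO networks: Less is more," arXiv:2606.03912.

[8] J. Huang and T. Zhang, "The benefit of group sparsity," *Ann. Statist.*, 2010.

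[9] S. Vaiter, C. Deledalle, G. Peyré, J. Fadili, and C. Dossal, "The degrees of freedom of the group Lasso for a general design," arXiv:1212.6478.

[10] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," arXiv:1903.10603.

[11] G. Schechtman, "Two observations regarding embedding subsets of Euclidean spaces in normed spaces," *Adv. Math.*, 2006.

[12] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Springer, 1986.

[13] V. Koltchinskii and S. Mendelson, "Bounding the smallest singular value of a random matrix without concentration," *Int. Math. Res. Not.*, 2015.

[14] K. Ball, "The reverse isoperimetric problem for Gaussian measure," *Discrete Comput. Geom.*, 1993.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
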